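\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ah}{\hat a}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Ex}{\mathbb E}

\title{A Quantum Interior Point Method for Transportation and\\
Bipartite Matching in $\Ot(N^{3/2})$ Time with QRAM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum Interior Point Methods (QIPMs) usually lose their advantage to condition
numbers, to the normalization of block-encodings, and to classical work that
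touches every variable in every iteration. We remove these three costs for
uncapacitated network problems. Given QRAM and a quantum oracle for the costs, our
QIPM solves the $N\times N$ transportation problem with polynomially bounded integer
data exactly, with bounded error probability, in $\Ot(N^{3/2})$ total time. This
includes the assignment problem and maximum bipartite matching. The bound is optimal
up to polylogarithmic factors, and every classical algorithm needs $\Omega(N^2)$
queries. For matching, $\Ot(N^{3/2})$ was known as a bound on queries, but to our
knowledge no truly subquadratic bound on time was known. The method follows the
central path of a randomly weighted Lee--Sidford barrier. On this path few columns
matter, and new ones can be found in batches by quantum search. The weights are
maintained with a preconditioned block-encoding of the normal equation system.
\end{abstract}

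\section{Introduction}

A basic question in quantum optimization is whether a Quantum Interior Point Method
(QIPM) can solve a natural class of Linear Optimization problems (LOPs) faster than
every classical method, once all work is counted and the answer is exact and
classical. We show that this is so for transportation problems, and that the
resulting running time is optimal up to polylogarithmic factors. We first fix the
problem and the model.

\begin{definition}[LOP]\label{def:lop}
Let $A\in\mathbb Z^{m\times n}$ have nonzero columns $a_1,\dots,a_n$, and let
$b\in\mathbb Z^m$, $c\in\mathbb Z^n$. We consider
\[
(\mathrm P)\ \ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad
(\mathrm D)\ \ \max\{b^Ty: s(y)=c-A^Ty\ge0\}.
\]
For a given integer $U\geq1$, the first $m$ constraints of (D) are $y_i\ge0$ and the
next $m$ are $y_i\le U$. Further, $\|b\|_1\le U$, $\|a_j\|_1\le U$, and
$1\le c_j\le U$ for $j>m$. The problem is a \emph{network LOP} if every column has
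the form $\pm e_i$ or $e_i-e_{i'}$.
\end{definition}

A network LOP is an uncapacitated minimum cost flow problem. Its columns $\pm e_i$
are arcs between node $i$ and an additional ground node.

The vector $b$ is given explicitly. A \emph{query} returns $(a_j,c_j)$ for an index
$j$, possibly in superposition. As in \cite{AdW,AG}, we assume a QRAM that is written
classically and read in superposition. \emph{Time} counts queries, gates, classical
operations and QRAM operations, including those that build our data structures. The
notation $\Ot$ hides fixed powers of $\log(nU/\epsilon)$, where $\epsilon\le1/2$ is
the target duality gap.

The main object in an iteration of an interior point method is the matrix
\begin{equation}\label{eq:nes}
H(d)=A\operatorname{diag}(d)A^T=\sum_j d_ja_ja_j^T
\end{equation}
of the Normal Equation System (NES). Kerenidis and Prakash \cite{KP} proposed to
solve Newton systems by quantum linear system algorithms, and Augustino et
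al.~\cite{ANTZ} gave convergent inexact variants. Our starting point is the work of
Mohammadisiahroudi et al.~\cite{MWACT}. They use the NES because its order is $m$,
however large $n$ is, and they precondition it on the quantum computer. Their method
needs
\[
\Ot\big(\sqrt n\,m\,\bar\chi^3\kappa_A^2\|A\|_F^4\big)\ \text{QRAM accesses}
\quad\text{and}\quad \Ot(mn^{1.5})\ \text{arithmetic operations},
\]
where $\bar\chi$ and $\kappa_A$ are condition measures of $A$. Two obstacles remain
there. The normalization factors of the block-encodings bring back the condition
number that the preconditioner removed, and each iteration processes all $n$ columns
classically. Binkowski \cite{Bin} studies practical lower bounds for such hybrid
methods.

Apers and Gribling \cite{AG} avoid condition numbers by quantum sampling of columns.
Their running time $\Ot(\sqrt n\operatorname{poly}(m))$ is sublinear when $n$ is a
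large power of $m$, but not for networks, where $n=O(m^2)$. For bipartite matching on
$N+N$ nodes with an adjacency matrix oracle, Ambainis and \v Spalek \cite{AS} obtain
time $\Ot(N^2)$, which classical algorithms now also attain \cite{BLL}. The number of
quantum queries was lowered to $O(N^{7/4})$ by Lin and Lin \cite{LL} and to
$\Ot(N^{3/2})$ by Blikstad et al.~\cite{BBEMN}. The latter matches the lower bound of
\cite{BDFLS,Zhang}. These query algorithms do not come with a subquadratic running
time. Our main result gives one, also in the presence of costs and supplies.

\begin{theorem}\label{thm:main}
There is a quantum algorithm that, given QRAM and query access to a network LOP,
returns integral optimal solutions of (P) and (D) with probability at least $2/3$. It
uses $\Ot(\sqrt{mn})$ queries and $\Ot(\sqrt{mn}+m^{3/2})$ time. The primal solution
is given as the list of its nonzero entries.
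\end{theorem}

\begin{corollary}\label{cor:main}
Given QRAM and an oracle for the cost matrix, the $N\times N$ transportation problem
with integer supplies, demands and costs of absolute value at most $C$ can be solved
exactly, with probability at least $2/3$, in time
$N^{3/2}\operatorname{polylog}(NC)$. The same holds for the assignment problem and
for maximum bipartite matching with an adjacency matrix oracle. Each of these
problems requires $\Omega(N^{3/2})$ quantum queries and $\Omega(N^2)$ classical
queries.
\end{corollary}

The method takes $\Ot(\sqrt m)$ iterations. Finding the $\Ot(m)$ relevant columns
anew in each of them would cost $\Ot(m\sqrt n)$ in total, which is $\Ot(N^2)$ for
transportation. We instead give each column a random weight in the barrier. We prove
that on a stretch of $S$ iterations only $O(S^2)$ new columns, in expectation, come
close to being relevant. Quantum search finds them in time $\Ot(S\sqrt n)$, which is
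$\Ot(\sqrt n)$ per iteration. This estimate concerns the exact central path, so we
must follow that path closely. That requires leverage scores with a relative error of
about $m^{-1/2}$ on average. We supply them in $\Ot(m)$ amortized time per iteration
by quantum preconditioning.

Several ingredients come from earlier work. The barrier without random weights, and
the mixed norm used to analyze it, are due to Lee and Sidford \cite{LS}. Updating on
dyadic time scales is standard in robust interior point methods \cite{CLS,LV}. Random
exponential shifts are used for graph decomposition in \cite{MPX}, and changes of
leverage scores are estimated in \cite{LSW}. Our preconditioner is built from the
squaring recursion of Peng and Spielman \cite{PS} and the recursion on Schur
complements of Durfee et al.~\cite{DKPRS}. Deiml and Peterseim \cite{DP} showed, for
finite elements, that one should block-encode the preconditioned matrix directly
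rather than its factors. Electrical flow states are prepared in \cite{Wang,AP}, at
costs that depend on the spectral gap or on random walk parameters.

Section~\ref{sec:path} introduces the random central path and bounds the arrival of
new columns. Section~\ref{sec:qipm} presents the QIPM and analyzes it for every LOP
of Definition~\ref{def:lop}. Section~\ref{sec:pre} develops the quantum
preconditioner for networks and proves Theorem~\ref{thm:main}.
Section~\ref{sec:con} compares the result with earlier bounds.

\section{A Randomly Weighted Central Path}\label{sec:path}

Throughout, $C_0$ is a sufficiently large absolute constant and
\[
\Lambda=\lceil C_0\log(nU/\epsilon)\rceil,\qquad q=\Lambda^2,\qquad
\alpha=1-1/q,\qquad \eta=e^{-\Lambda/2}.
\]
Thus $q=\Ot(1)$, $q$ exceeds any absolute constant that we need, and
$\eta\le(nq)^{-100}$. Scalar functions act on vectors entrywise. We write
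$\|z\|_G^2=z^TGz$ for a matrix $G$, and
$\langle z,z'\rangle_\sigma=\sum_j\sigma_jz_jz'_j$ for a positive vector $\sigma$.

\subsection{Leverage Scores and the Barrier}

Let $d\ge0$ have support $W$, and let $H=H(d)$ be nonsingular. For $j,l\in W$ define
\[
R_j=a_j^TH^{-1}a_j,\qquad \sigma_j(d)=d_jR_j,\qquad
F_{jl}=\sqrt{d_l}\,a_l^TH^{-1}a_j,\qquad M_{jl}=F_{jl}^2/R_j .
\]
The $\sigma_j$ are the leverage scores. In a network with conductances $d$, $R_j$ is
the effective resistance of arc $j$. The vector $F_j=(F_{jl})_l$ is the unit
electrical flow between its ends, scaled so that $\|F_j\|^2=R_j$. The following facts
are standard.

\begin{lemma}\label{lem:lev}
\begin{enumerate}
\item[(a)] $0<\sigma_j\le1$, $\sum_j\sigma_j=m$, and $d_ja_ja_j^T\preceq\sigma_jH$.
\item[(b)] $M$ is row stochastic and $\sum_j\sigma_jM_{jl}=\sigma_l$. It is
self-adjoint for $\langle\cdot,\cdot\rangle_\sigma$ with spectrum in $[0,1]$, and
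$\|M\nu\|_\infty\le\|\nu\|_\sigma$ for all $\nu$.
\item[(c)] If $\log d$ moves with velocity $\nu$, then $\log R$ has velocity $-M\nu$
and $\log\sigma$ has velocity $(I-M)\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrix $P_{jl}=\sqrt{d_jd_l}\,a_j^TH^{-1}a_l$ is an orthogonal projection of rank
$m$ with diagonal $\sigma$. This and Cauchy--Schwarz give (a). The matrix
$\sigma_jM_{jl}=P_{jl}^2$ is symmetric, positive semidefinite, and has row sums
$\sigma_j$. Also $M_{jl}\le\sigma_l$, so
$(M\nu)_j^2\le\sum_lM_{jl}\nu_l^2\le\|\nu\|_\sigma^2$. This gives (b). Part (c)
follows by differentiating $H^{-1}$.
\end{proof}

Fix $\beta\in[0,q]^n$. For $y$ with $s(y)>0$, put $\ah_j=a_j/s_j(y)$ and
\[
\phi(y)=\frac12\min_{E\succ0}\Big\{-\log\det E
+\frac1q\sum_{j=1}^ne^{\beta_j}(\ah_j^TE\ah_j)^q\Big\}.
\]
The function in braces is coercive and has a positive definite Hessian in $E$. Its
minimizer is therefore unique and smooth in $(y,\beta)$. Let $\ell_j=\ah_j^TE\ah_j$
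at the minimizer. Stationarity says that $E^{-1}=H(d)$ with $d_j=e^{v_j^*}/s_j^2$,
where $v^*=\beta+(q-1)\log\ell$. We denote this matrix by $H$ and its leverage scores
by $\sigma=\sigma(y)$. Then
\begin{equation}\label{eq:weights}
\zeta:=\log\sigma=\beta+q\log\ell,\qquad v^*=\alpha\zeta+\beta/q,\qquad
\nabla\phi=\sum_j\sigma_j\ah_j ,
\end{equation}
where the last identity is the envelope theorem. The local metric is
$G=\sum_j\sigma_j\ah_j\ah_j^T$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\Big\|\sum_j\sigma_jz_j\ah_j\Big\|_{G^{-1}}\le\|z\|_\sigma\quad\text{for all }z .
\end{equation}

\begin{lemma}\label{lem:der}
We have $\ell_j\le1$, $\|\ah_j\|_{G^{-1}}\le4$, and
$G\preceq\nabla^2\phi\preceq(2q+1)G$. Along a differentiable curve $(y,\beta)$, put
$g=\nabla\phi(y)$ and $V=\max\{\|\dot y\|_G,\|\dot\beta\|_\sigma\}$. Then
\[
\|\dot\zeta\|_\sigma\le3qV,\qquad
\|\dot\zeta-\dot\beta\|_\infty\le4q^2V,\qquad
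\|\dot y\|_G\le\|\dot g\|_{G^{-1}}+\|\dot\beta\|_\sigma .
\]
\end{lemma}
\begin{proof}
Since $\sigma_j\le1$ and $\beta_j\ge0$, we have $\ell_j\le1$. By
Lemma~\ref{lem:lev}(a), the columns with $\sigma_j\le e^{-q}$ contribute at most
$ne^{-q}H\preceq H/2$ to $H$. Every other column has $\ell_j\ge e^{-2}$, so
$e^{v_j^*}=\sigma_j/\ell_j\le e^2\sigma_j$. Hence
\begin{equation}\label{eq:HG}
H\preceq16\sum_{j:\,\sigma_j>e^{-q}}\sigma_j\ah_j\ah_j^T\preceq16G,
\end{equation}
and $\|\ah_j\|_{G^{-1}}^2\le16\ell_j\le16$.

Let $\delta_j=\ah_j^T\dot y=-\dot s_j/s_j$. Then $\|\delta\|_\sigma=\|\dot y\|_G$ and
$\|\delta\|_\infty\le4\|\dot y\|_G$. The velocity of $\log d$ is
$\nu=\alpha\dot\zeta+\dot\beta/q+2\delta$, and $\dot\zeta=(I-M)\nu$. Therefore
\[
\nu=(I-\alpha(I-M))^{-1}(2\delta+\dot\beta/q),\qquad
\dot\zeta=\mathcal N(2\delta+\dot\beta/q),
\]
where $\mathcal N=(I-M)(I-\alpha(I-M))^{-1}$ is self-adjoint with spectrum in
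$[0,q]$. The inverse has norm at most $q$, so
$\|\dot\zeta\|_\sigma\le\|\nu\|_\sigma\le3qV$. From $\ell_j=R_j/s_j^2$ we get
$\dot\zeta-\dot\beta=q(2\delta-M\nu)$. Its entries are at most $q(8+3q)V\le4q^2V$ in
absolute value. Finally, $\dot g=\sum_j\sigma_j(\dot\zeta_j+\delta_j)\ah_j$, so
\[
\dot g^T\dot y=\|\delta\|_\sigma^2+2\langle\delta,\mathcal N\delta\rangle_\sigma
+\langle\delta,\mathcal N\dot\beta\rangle_\sigma/q .
\]
For $\dot\beta=0$ this gives the bounds on the Hessian. In general the right side is
at least $\|\delta\|_\sigma^2-\|\delta\|_\sigma\|\dot\beta\|_\sigma$, which gives the
last claim.
\end{proof}

\begin{corollary}\label{cor:local}
Let $\bar y$ be an interior point with scores $\bar\sigma$ and metric $\bar G$.
Define
\[
\Bc=\{y:\|y-\bar y\|_{\bar G}\le q^{-10}\},\qquad
\|z\|_*=\|z\|_\infty+4q\|z\|_{\bar\sigma}.
\]
All points of $\Bc$ are interior. On $\Bc$, the maps $\log s$, $\zeta$ and $v^*$ are
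$q^3$-Lipschitz from $\|\cdot\|_{\bar G}$ to $\|\cdot\|_*$, and $G$ is within a factor
$1+q^{-6}$ of $\bar G$.
\end{corollary}
\begin{proof}
The first claim follows from $\|\ah_j\|_{\bar G^{-1}}\le4$. Wherever $\sigma$ and $G$
are within a factor $2$ of $\bar\sigma$ and $\bar G$, Lemma~\ref{lem:der} bounds the
derivatives of the three maps by $O(q^2)\le q^3$. Integrating along a ray from
$\bar y$ shows that $\zeta$ and $\log s$ change by at most $q^{-7}$ inside $\Bc$. So
the factor $2$ is never reached, and the claims follow.
\end{proof}

\subsection{The Path}

We have $\phi=\frac12\log\det H+\frac m{2q}$, and $\ell_j\le1$ gives
$H\succeq\frac1n\sum_j\ah_j\ah_j^T$. Thus $\phi$ is strictly convex and tends to
infinity at the boundary of the bounded feasible set. So $\nabla\phi(y)=g$ has exactly
one solution for every $g$. Put
\[
\rho=\frac1{10U},\qquad y^0=\rho\one,\qquad b^0=-\one/\rho,\qquad
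T=\lceil\log(44mU^2)\rceil,
\]
and let $y(t)$ solve $\nabla\phi(y)=g(t)$, where
\[
g(t)=\begin{cases}
e^{-t}b^0,&0\le t\le T,\\
e^{-T}\big((T+1-t)b^0+(t-T)b\big),&T\le t\le T+1,\\
e^{t-2T-1}b,&t\ge T+1.
\end{cases}
\]
This path leads from a corner to the center, and then toward the optimum. Note that
$g$ does not depend on $\beta$. We use the grid $t_k=kh$ with
$h=q^{-10}/(8\sqrt m)$. Let $K$ be the first index with
$e^{t_K-2T-1}\ge3m/\epsilon$. Then $K\le q^{11}\sqrt m$ and $\log_2K\le\Lambda/4$. We
write $\zeta(t)$ for $\zeta(y(t))$, and likewise for other quantities.

\begin{lemma}\label{lem:path}
For every $\beta\in[0,q]^n$ the following hold on $[0,t_K]$.
\begin{enumerate}
\item[(a)] $\|\dot y\|_G\le\sqrt m$ and $\sum_j\sigma_j\dot\zeta_j^2\le9q^2m$.
\item[(b)] $\|y^0-y(0)\|_{G(0)}\le e^{-q}$. Moreover, $\zeta_j(0)\le-q$ for $j>m$, and
$|v_j^*(y^0)-\beta_j/q|\le e^{-q}$ for $j\le m$.
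\item[(c)] All $s_j$, $\ell_j$ and $d_j$ lie between $2^{-\Ot(1)}$ and $2^{\Ot(1)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) On the first and last pieces, $\dot g=\pm g$, and $\|g\|_{G^{-1}}\le\sqrt m$ by
\eqref{eq:cs}. On the middle piece we use
$\|e_i\|_{G^{-1}}=s_i\|\ah_i\|_{G^{-1}}\le4U$ for $i\le m$. It gives
$\|\dot g\|_{G^{-1}}\le4Ue^{-T}\|b-b^0\|_1\le1$. Now apply Lemma~\ref{lem:der}.

(b) At $y^0$, the bound $\ell_i\le1$ gives $\|e_i\|_{H^{-1}}\le\rho$. For $j>m$ we have
$s_j\ge0.9$, so $\sqrt{\ell_j}\le\rho\|a_j\|_1/s_j\le1/9$ and $\sigma_j\le e^{-3q}$.
Hence $\sum_{i\le m}(1-\sigma_i)\le ne^{-3q}$. This proves the claim on $v^*$, and
shows that $\|\nabla\phi(y^0)-b^0\|_{G^{-1}}\le8ne^{-3q}$. On the ball $\Bc$ around
$y^0$ we have $\nabla^2\phi\succeq G(y^0)/2$. So $y(0)$ is within distance
$32ne^{-3q}$ of $y^0$, and Corollary~\ref{cor:local} gives the rest.

(c) We have $s_j\le2U^2$, $s_j(y^0)\ge\rho$, and
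\[
\sum_j\sigma_j\,s_j(y^0)/s_j(y)=m+g^T(y-y^0)\le m+U\|g\|_1 .
\]
So $1/s_j\le2^{\Ot(1)}$ whenever $\sigma_j>e^{-q}$, and \eqref{eq:HG} gives
$\|H\|\le2^{\Ot(1)}$. Since $a_j$ is a nonzero integer vector,
$1/(s_j^2\|H\|)\le\ell_j\le1$ for every $j$. This bounds $s_j$ and $\ell_j$, and
hence $d_j$.
\end{proof}

\subsection{The Arrival of New Columns}

From now on $\beta_1,\dots,\beta_n$ are independent, each with density proportional to
$e^{-\beta_j/\Lambda}$ on $[0,q]$. Lemma~\ref{lem:path}(a) limits how many columns of
large weight can move quickly. It says almost nothing about columns of tiny weight,
and these are the ones that the algorithm has not found yet. The random weights
transfer the bound from the first kind of column to the second.

\begin{theorem}\label{thm:cross}
Fix an interval $\mathcal I\subseteq[0,t_K]$ and $\lambda\in[\Lambda,2\Lambda]$. Say
that column $j$ \emph{crosses} if there are $t<t'$ in $\mathcal I$ with
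$\zeta_j(t)\le-\lambda-1$ and $\zeta_j(t')\ge-\lambda$. The expected number of
crossing columns is at most $1+1000\,q^8m|\mathcal I|^2$.
\end{theorem}
\begin{proof}
Put $\theta_0=\lambda-6\log q\in[0,2\Lambda]$ and
$\mathcal E_j(\beta)=\int_{\mathcal I}\sigma_j\dot\zeta_j^2\,dt$. Suppose that $j$
crosses for $\beta$ and that $\beta_j\le q-2\Lambda$. We claim that
$\beta'=\beta+\theta_0e_j$ satisfies
\begin{equation}\label{eq:energy}
\mathcal E_j(\beta')\ge\frac{q^{-6}}{14|\mathcal I|}.
\end{equation}
Choose $[t,t']\subseteq\mathcal I$ on which $\zeta_j$ goes from $-\lambda-1$ to
$-\lambda$ and stays between these values. Fix a time in $[t,t']$, and thereby fix $g$.
Let $z(\theta)$ be the value of $\zeta_j$ at that time for the weights
$\beta+\theta e_j$. In Lemma~\ref{lem:der} we now have $\dot g=0$ and
$V=\|e_j\|_\sigma=e^{z/2}$. Hence
\[
\Big|\frac{dz}{d\theta}-1\Big|\le4q^2e^{z/2}.
\]
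As long as $|z(\theta)-z(0)-\theta|\le1/4$ and $\theta\le\theta_0$, the integral of the
right side is at most
\[
4q^2\int_0^{\theta_0}e^{(-\lambda+\theta+1/4)/2}\,d\theta
\le8e^{1/8}q^2q^{-3}<\frac14 .
\]
By continuity, $|z(\theta_0)-z(0)-\theta_0|\le1/4$. This holds at every time in
$[t,t']$. So on the path for $\beta'$ we have $\sigma_j\ge e^{-5/4}q^{-6}$ throughout
$[t,t']$, and $\zeta_j$ increases there by at least $1/2$. Cauchy--Schwarz gives
\eqref{eq:energy}.

The density at $\beta$ is at most $e^2$ times the density at $\beta'$. Therefore
\[
\Pr[j\text{ crosses}]\le\Pr[\beta_j>q-2\Lambda]
+e^2\Pr\Big[\mathcal E_j(\beta)\ge\frac{q^{-6}}{14|\mathcal I|}\Big].
\]
The first term is at most $2e^{2-\Lambda}\le1/n$. By Lemma~\ref{lem:path}(a),
$\sum_j\mathcal E_j(\beta)\le9q^2m|\mathcal I|$ for every $\beta$. So the event in the
second term holds for at most $126q^8m|\mathcal I|^2$ indices at once. Summing over
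$j$ proves the theorem.
\end{proof}

\section{Quantum Interior Point Method with Column Generation}\label{sec:qipm}

The algorithm stores a dual point $y$, a working set $W$ of columns, and a vector
$v\in\mathbb R^W$. These define the scaling $d_j=e^{v_j}/s_j(y)^2$ for $j\in W$, with
$d_j=0$ elsewhere. It uses three subroutines.
\begin{enumerate}
\item A \emph{leverage oracle} returns $\tilde\sigma\in\mathbb R^W$ such that
$\log\tilde\sigma-\log\sigma(d)$ has norm at most $q^{-20}$, both in
$\|\cdot\|_\infty$ and in $\|\cdot\|_{\sigma(d)}$.
\item An \emph{NES solver} solves a system whose matrix $\tilde G$ has the form
\eqref{eq:nes} with support $W$, with error at most $q^{-20}$ in
$\|\cdot\|_{\tilde G}$.
\item A \emph{sketch} is a stored matrix $\Xi$ such that
$\tilde\ell_j=\|\Xi\ah_j\|^2$ is within a factor $\exp(q^{-9})$ of
$\ah_j^TH(d)^{-1}\ah_j$ for all $j\le n$.
\end{enumerate}
The procedure \textsc{Reweight} repeats the following $q^2$ times: call the leverage
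oracle, and set $v\gets\alpha\log\tilde\sigma+\beta/q$ on $W$. Let $2^{p(k)}$ be the
largest power of two that divides $k$.

\begin{algorithm}[h]
\caption{QIPM with column generation}\label{alg:main}
\begin{algorithmic}[1]
\STATE $W\gets\{1,\dots,m\}$, $y\gets y^0$, and $v_j\gets\beta_j/q$ for $j\in W$
\FOR{$k=1,\dots,K$}
\STATE \textsc{Reweight}, and set
$\tilde G\gets\sum_{j\in W}\tilde\sigma_j\ah_j\ah_j^T$
\FOR{$q^2$ rounds}
\STATE Solve $\tilde G\Delta y=g(t_k)-\sum_{j\in W}\tilde\sigma_j\ah_j$
\STATE $y\gets y+\Delta y/(4q)$, and \textsc{Reweight}
\ENDFOR
\STATE Build a sketch for the current $d$
\STATE By quantum search, find all $j\notin W$ with
$\beta_j+q\log\tilde\ell_j\ge-\Lambda-2p(k)$
\STATE Insert these columns in $W$, with $v_j\gets\beta_j+(q-1)\log\tilde\ell_j$
\ENDFOR
\STATE Return $y$ and $W$
\end{algorithmic}
\end{algorithm}

The search uses a lower threshold at times divisible by higher powers of two. Slowly
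approaching columns are thus collected early, in a few large batches.

\subsection{Convergence Analysis}

In this subsection we assume that the subroutines and the search succeed. A change of
$d$ is a \emph{move} if it keeps the support and $\nu=\log(d^{\rm new}/d)$ satisfies
$\|\nu\|_\infty,\|\nu\|_{\sigma(d)}\le q^{-4}$. It is an \emph{insertion} if it only
adds columns, and their new leverage scores sum to at most $\eta$.

\begin{lemma}\label{lem:inv}
For every $\beta\in[0,q]^n$, the following hold after iteration $k$.
\begin{enumerate}
\item[(a)] $\|y-y(t_k)\|_{G(t_k)}\le q^{-10}/4$. Also $\|v-v^*(y)\|_*\le q^{-6}$, where
the norm is taken on $W$ with $\bar y=y(t_k)$.
\item[(b)] Every $j\notin W$ has $\zeta_j(t_k)\le-\Lambda-2p(k)+\frac14$. Every column
inserted in iteration $k$ has $\zeta_j(t_k)\ge-\Lambda-2p(k)-\frac14$.
\item[(c)] Every change of $d$ so far was a move or an insertion.
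\end{enumerate}
\end{lemma}
\begin{proof}
We use induction. Before the first iteration, Lemma~\ref{lem:path}(b) gives (a), and
gives $\zeta_j(0)\le-q$ outside $W$. Consider iteration $k$, and apply
Corollary~\ref{cor:local} with $\bar y=y(t_k)$. The path has length at most
$q^{-10}/8$ between $t_{k-1}$ and $t_k$. So $y(t_{k-1})$ and the current $y$ are within
$q^{-10}/2$ of $\bar y$. By the induction hypothesis, everywhere on $\Bc$,
\begin{equation}\label{eq:outside}
\sum_{j\notin W}\sigma_j\le ne^{1-\Lambda}\le\eta/2 .
\end{equation}

\emph{Weights.} Suppose that \textsc{Reweight} starts with $y\in\Bc$ and
$\|v-v^*(y)\|_*\le q^{-5}$. Its exact step is the map
$\mathcal T(v)=\alpha\log\sigma(d)+\beta/q$, with Jacobian $\alpha(I-M)$. By
\eqref{eq:outside} and Lemma~\ref{lem:lev}(a), dropping the columns outside $W$ leaves
at least $(1-\eta)H$. Together with \eqref{eq:weights} this gives
$\|\mathcal T(v^*)-v^*\|_*\le q^{-19}$. It also shows that $\sigma(d)$ is within a factor
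$e^{1/(4q)}$ of $\bar\sigma$ throughout the ball $\|v-v^*\|_*\le q^{-5}$. On this ball,
Lemma~\ref{lem:lev}(b) gives
\[
\|\alpha(I-M)z\|_{\bar\sigma}\le\Big(1-\frac1{2q}\Big)\|z\|_{\bar\sigma},\qquad
\|\alpha(I-M)z\|_\infty\le\alpha\|z\|_\infty+\|z\|_{\bar\sigma}.
\]
So $\mathcal T$ contracts $\|\cdot\|_*$ by the factor $1-1/(4q)$. The oracle adds an
error of at most $5q^{-19}$ per step. Hence $v$ stays in the ball, and at the end
$\|v-v^*(y)\|_*\le q^{-17}$.

\emph{Dual steps.} After \textsc{Reweight} we have
$\log\tilde\sigma-\zeta(y)=(v-v^*(y))/\alpha$ on $W$. By \eqref{eq:outside} and
$\|\ah_j\|_{G^{-1}}\le4$, the matrix $\tilde G$ is within a factor $1.1$ of $\bar G$.
By the same facts and \eqref{eq:cs}, $\sum_{j\in W}\tilde\sigma_j\ah_j$ is within
$q^{-17}$ of $\nabla\phi(y)$ in $\|\cdot\|_{\tilde G^{-1}}$. On $\Bc$ we have
$\frac12\tilde G\preceq\nabla^2\phi\preceq4q\tilde G$. Thus
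\[
\|y^{\rm new}-\bar y\|_{\tilde G}\le
\Big(1-\frac1{8q}\Big)\|y-\bar y\|_{\tilde G}+q^{-17}.
\]
So $y$ stays in $\Bc$, and after $q^2$ rounds it satisfies (a). Each dual step changes
$v^*(y)$ and $\log s$ by at most $2q^{-7}$ in $\|\cdot\|_*$. Hence every call of
\textsc{Reweight} meets its starting condition, and all these changes of $d$ are
moves.

\emph{Insertion.} At line 9 we have $|\log\tilde\ell_j-\log\ell_j(y)|\le2q^{-9}$ for
all $j$. So $\beta_j+q\log\tilde\ell_j$ is within $1/4$ of $\zeta_j(t_k)$, which proves
(b). Each new entry $v_j$ is within $2q^{-8}$ of $v_j^*(y)$. The new columns are among
those counted in \eqref{eq:outside}. This proves the second part of (a), and shows
that line 10 is an insertion.
\end{proof}

\begin{lemma}\label{lem:gap}
The returned $y$ is feasible for (D). There is a feasible solution $x$ of (P),
supported on the returned set $W$, with $c^Tx-b^Ty\le\epsilon$.
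\end{lemma}
\begin{proof}
Feasibility follows from Lemma~\ref{lem:inv}(a). Evaluate all quantities at $y(t_K)$,
where $\sum_j\sigma_j\ah_j=\tau b$ with $\tau\ge3m/\epsilon$. Let
$z=\sum_{j\notin W}\sigma_j\ah_j$ and $G_W=\sum_{j\in W}\sigma_j\ah_j\ah_j^T$. By
\eqref{eq:outside}, $\|z\|_{G^{-1}}\le2\eta$ and $G_W\succeq G/2$, so
$|\ah_j^TG_W^{-1}z|<1$. For $j\in W$ set
$x_j=\sigma_j(1+\ah_j^TG_W^{-1}z)/(\tau s_j)$. Then $x\ge0$, $Ax=b$, and
$c^Tx-b^Ty(t_K)=x^Ts\le2m/\tau$. Finally,
$|\tau b^T(y-y(t_K))|\le\sqrt m\,\|y-y(t_K)\|_G\le m$.
\end{proof}

\subsection{Complexity}

We use two known facts; see \cite{AdW} for both. First, if an unknown number $X$ of $n$
items is marked, quantum search finds all of them, with failure probability
$e^{-\Lambda}$, using $\Ot(\sqrt{n(X+1)})$ tests and other operations. Second, a quantum
algorithm that queries a uniformly random string can be simulated without that string,
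with the same output distribution, at the cost of a polylogarithmic factor in time.
This simulation uses QRAM. We therefore never write down $\beta$, and we treat the
leading $\Ot(1)$ bits of any $\beta_j$ as available in time $\Ot(1)$. By
Lemma~\ref{lem:path}(c), numbers with $\Ot(1)$ bits meet all our tolerances.

\begin{theorem}\label{thm:count}
Consider any LOP of Definition~\ref{def:lop}. With probability at least $0.9$ over
$\beta$, the following holds in every run in which the subroutines and the search
succeed. Algorithm~\ref{alg:main} keeps $|W|=\Ot(m)$, and its searches use
$\Ot(\sqrt{mn})$ tests in total. It changes $d$, and calls its subroutines, at most
$q^{16}\sqrt m$ times.
\end{theorem}
\begin{proof}
The last claim follows from $K\le q^{11}\sqrt m$. Let $j$ be inserted in iteration $k$,
and put $p=p(k)$ and $k'=k-2^p$. Either $k'=0$ or $p(k')\ge p+1$. Since $j$ was not in
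$W$ after iteration $k'$, Lemmas~\ref{lem:path}(b) and~\ref{lem:inv}(b) give
\[
\zeta_j(t_{k'})\le-\Lambda-2p-\tfrac74,\qquad
\zeta_j(t_k)\ge-\Lambda-2p-\tfrac14 .
\]
So $j$ crosses on $[t_{k'},t_k]$ for $\lambda=\Lambda+2p+\frac12\le2\Lambda$. The number
$X_k$ of such crossing columns depends only on $\beta$. By Theorem~\ref{thm:cross} and
the choice of $h$, we have $\Ex X_k\le1+4^p$. At most $K/2^p$ indices $k$ have
$p(k)=p$. With Jensen's inequality we obtain
\[
\Ex\sum_kX_k\le4K^2,\qquad \Ex\sum_k\sqrt{1+X_k}\le2K(1+\log_2K).
\]
By Markov's inequality, with probability at least $0.9$ neither sum exceeds $20$ times
its bound. The first sum bounds $|W|-m$. The second sum, times $\Ot(\sqrt n)$, bounds
the cost of the searches.
\end{proof}

Each test uses one query, and the subroutines read only the stored columns. So
$\Ot(\sqrt{mn})$ queries suffice for every LOP of Definition~\ref{def:lop}. The
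remaining issue is the time taken by the subroutines.

\section{QIPM using Preconditioned NES for Networks}\label{sec:pre}

In a network LOP, $H(d)$ is the Laplacian of a connected multigraph with edge set $W$
and weights $d$, with the row and column of the ground node deleted. The NES solver
then takes time $\Ot(|W|)$ \cite{ST}. A sketch with $\Ot(1)$ rows can be built in the
same time \cite{SS}, so each test takes time $\Ot(1)$. The leverage oracle is harder,
because a sketch would need about $m$ rows to reach its accuracy.

In this section all weights lie between $2^{-\Ot(1)}$ and $2^{\Ot(1)}$. Randomized
routines are run with failure probability $e^{-\Lambda}$. The \emph{incidence matrix}
$B$ of a graph has the row $\sqrt w\,(e_i-e_{i'})^T$ for each edge $\{i,i'\}$ of weight
$w$, and $L=B^TB$ is its Laplacian.

\subsection{Block-Encoding the Preconditioned System}

Call a matrix $X$ \emph{encodable} if, given suitable tables in QRAM, a circuit with
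$\Ot(1)$ gates has $X/\gamma$ as its top-left block, for a known $\gamma=\Ot(1)$. The
error may be any prescribed $2^{-\Ot(1)}$; we take it small enough to be ignored. We
use the following rules, of which (E2)--(E4) are from \cite{GSLW}.
\begin{enumerate}
\item[(E1)] A matrix with at most two nonzeros in each row, and with columns of norm at
most $1$, is encodable. The tables are built in time nearly linear in its number of
rows and columns. Indeed, $X_{li}/\sqrt2$ is the inner product of two states that QRAM
lets us prepare. One is $\sum_{l'}X_{l'i}|l',i\rangle$, padded to unit length. The other
has amplitude $1/\sqrt2$ on each nonzero position of row $l$, and is padded likewise.
\item[(E2)] Transposes, submatrices, sums of $\Ot(1)$ terms and products of $O(1)$ terms
of encodable matrices are encodable.
\item[(E3)] If $X$ is encodable and its nonzero singular values are at least $1/\Ot(1)$,
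then $X^+$ and the projection onto the range of $X$ are encodable.
\item[(E4)] A product of at most $J=\Ot(1)$ encodable matrices, each of norm at most
$1+1/J$, is encodable. Here uniform singular value amplification first gives each
factor the normalization $1+2/J$.
\end{enumerate}
We nest these rules only to constant depth, so the polylogarithmic factors do not
compound. The gates depend only on global size bounds, and all information about the
graph is in the tables. Circuits for several graphs can therefore be run in
superposition at the same cost.

We also need three classical results. For $\varepsilon=1/\Ot(1)$, each takes nearly
linear time.
\begin{enumerate}
\item[(G1)] Sampling edges by effective resistance and rescaling turns a Laplacian $L$
into a Laplacian $L'$ with $\Ot(1)$ edges per node and
$(1-2\varepsilon)L\preceq L'\preceq(1-\varepsilon)L$ \cite{SS}. A sampled edge of
effective resistance $R$ gets weight at least $1/(\Ot(1)R)$.
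\item[(G2)] The edges of a graph can be split into connected pieces, with each node in
$\Ot(1)$ pieces, whose normalized Laplacians have spectral gap $1/\Ot(1)$. For this,
group the edges by weight within factors of two, apply \cite{SW} repeatedly, and use
Cheeger's inequality.
\item[(G3)] Let $L_C$ be the Schur complement of $L$ onto a node set $C$. One can compute
a Laplacian $L'$ on $C$, with $\Ot(|C|)$ edges, such that
$(1-\varepsilon)L_C\preceq L'\preceq L_C$ \cite{DKPRS}.
\end{enumerate}

\begin{lemma}\label{lem:proj}
For a connected graph, $\Pi=BL^+B^T$ is encodable after nearly linear classical
preprocessing.
\end{lemma}
\begin{proof}
Let $D$ be twice the diagonal of $L$. We build graphs on the same nodes, with incidence
matrices $B_0=B,B_1,\dots,B_J$ and Laplacians $L_k$. Put $X_k=B_kD^{-1/2}$ and
$\Lc_k=X_k^TX_k$, and let $\varepsilon=1/(100J)$. We will have
\begin{gather}
(1-4\varepsilon)(2\Lc_k-\Lc_k^2)\preceq\Lc_{k+1}
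\preceq(1-\varepsilon)(2\Lc_k-\Lc_k^2),\label{eq:sq}\\
T_kX_{k+1}=X_k(2I-\Lc_k)/\sqrt2,\label{eq:tr}
\end{gather}
where $T_k$ is encodable and $\|T_k\|\le1+1/J$. In particular $\Lc_k\preceq I$, so $X_k$
is encodable by (E1).

\emph{Construction.} Replace each edge of graph $k$ by two opposite arcs of the same
weight. Add a loop at each node $i$, so that the weights leaving $i$ sum to $D_{ii}$.
For a node vector $f$, let $\bar f=(I-D^{-1}L_k)f$. Then $\bar f_i$ is the weighted mean
of $f$ over the heads of the arcs leaving $i$. For an arc $i\to i'$ of weight $w$,
define $(\mathcal Cf)_{i\to i'}=\sqrt w\,(f_{i'}-\bar f_i)$. Direct calculation gives
\[
\mathcal C^T\mathcal C=2L_k-L_kD^{-1}L_k,\qquad
(B_k(f+\bar f))_{\{i,i'\}}=(\mathcal Cf)_{i'\to i}-(\mathcal Cf)_{i\to i'} .
\]
Thus $B_k(2I-D^{-1}L_k)/\sqrt2=Q_0\mathcal C$, where $Q_0$ satisfies (E1) and
$\|Q_0\|\le1$.

Fix a node $i$. Let $\Omega$ be the diagonal matrix of the weights $w_a$ of the arcs
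leaving $i$, and let $z=\Omega^{1/2}\one/\sqrt{D_{ii}}$. The rows of $\mathcal C$ for
these arcs apply the matrix $(I-zz^T)\Omega^{1/2}$ to the vector of head values. Its
Gram matrix is the Laplacian of a complete graph on these arcs, with weights
$w_aw_{a'}/D_{ii}$ and effective resistances $1/w_a+1/w_{a'}$. So (G1) can be applied
without forming that graph, by sampling pairs in proportion to $w_a+w_{a'}$. Let $B'$
be the resulting incidence matrix. Then $B'\Omega^{-1/2}$ satisfies (E1), its nonzero
singular values lie in $[\sqrt{1-2\varepsilon},1]$, and
\[
(B'\Omega^{-1/2})^+B'=(I-zz^T)\Omega^{1/2}.
\]
Identify each arc with its head, discard loops, and take the union over $i$. This gives
a graph with incidence matrix $\hat B$ and $\mathcal C=Q_1\hat B$. By (E3), $Q_1$ is
encodable, and $\|Q_1\|\le(1-2\varepsilon)^{-1/2}$.

Now split this graph by (G2), and apply (G1) to each piece. The union of the results is
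graph $k+1$. It has $\Ot(1)$ edges per node, with a bound independent of $k$. Consider a
piece with incidence matrix $B_a$, degree matrix $D_a$ and sparsifier $B'_a$. The
matrices $B_a$ and $B'_a$ have the same kernel, so
\[
B_a=(B_aD_a^{-1/2})(B'_aD_a^{-1/2})^+B'_a .
\]
Hence $\hat B=Q_2B_{k+1}$, where $Q_2$ is block diagonal, is encodable by (E1)--(E3), and
has norm at most $(1-2\varepsilon)^{-1/2}$. With $T_k=Q_0Q_1Q_2$ we obtain \eqref{eq:sq}
and \eqref{eq:tr}. The added loops have weight at least $\varepsilon D_{ii}$, so by
(G1) each level lowers the smallest weight by at most a polynomial factor.

\emph{Preconditioning.} By \eqref{eq:sq}, the smallest nonzero eigenvalue of $\Lc_k$
grows by a factor of at least $1.4$ per level until it reaches $1/2$, and it then stays
above $1/2$. It starts at $2^{-\Ot(1)}$, so we can take $J=\Ot(1)$ such that it is at
least $1/2$ at level $J$. Let $\Pi_k=X_k\Lc_k^+X_k^T$. From \eqref{eq:sq}, \eqref{eq:tr}
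and the identity $(2-x)^2/(2x-x^2)=2/x-1$ we get
\[
\Pi_k\preceq\tfrac12X_kX_k^T+T_k\Pi_{k+1}T_k^T\preceq(1-4\varepsilon)^{-1}\Pi_k .
\]
Also $\frac14\Pi_J\preceq\frac12X_JX_J^T\preceq\Pi_J$. By induction, the preconditioned
matrix
\[
Y=\frac12\sum_{k=0}^J(T_0\cdots T_{k-1})X_kX_k^T(T_0\cdots T_{k-1})^T
\]
satisfies $\frac14\Pi\preceq Y\preceq2\Pi$. It is encodable by (E4) and (E2). So $\Pi$ is
encodable by (E3).
\end{proof}

The vector $\Pi e_j$ is proportional to $F_j$, but its norm $\sqrt{\sigma_j}$ is tiny for
a newly inserted column. The next statement has no such loss.

\begin{proposition}\label{prop:flow}
After $\Ot(|W|)$ preprocessing time, the following holds for every $j\in W$. We know a
number $Z_j$ with $Z_j^2=\Ot(R_j)$, and in time $\Ot(1)$ we can prepare a unit vector
whose part with all flag qubits zero is $F_j/Z_j$.
\end{proposition}
\begin{proof}
Halve $W$ repeatedly to obtain a binary tree whose leaves are the edges. The root holds
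the given graph. Every other tree node holds the approximate Schur complement (G3) of
its parent's graph onto the endpoints of its own edges, with $\varepsilon=1/q$. A final
pass of (G1), absorbed in $\varepsilon$, keeps the weights in range. The total size and
time are $\Ot(|W|)$.

Let $B,L$ belong to a parent and $B',L'$ to its child, and define $Q=BL^+B'^T$. Since
$L'\preceq L$, we have $Q^TQ=B'L^+B'^T\preceq I$. Apply Lemma~\ref{lem:proj} to the union
of the two graphs, and split its projection into blocks for the parent's and the child's
edges. The Woodbury identity gives
\[
\Pi_{12}=Q(I+Q^TQ)^{-1},\qquad I-\Pi_{22}=(I+Q^TQ)^{-1}\succeq I/2 .
\]
So $Q=\Pi_{12}(I-\Pi_{22})^{-1}$ is encodable. If $B'^Tf=a$, then $Qf=BL^+a$ and
$B^TQf=a$.

The graph at leaf $j$ is a single edge of known weight $w$. Schur complements preserve
effective resistances, and the tree has depth at most $\Lambda$, so $w\ge1/(2R_j)$. The
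product of the matrices $Q$ from this leaf to the root maps the unit vector of that edge
to $\sqrt w\,F_j$. The product is encodable by (E4), and we take $Z_j=\gamma/\sqrt w$.
\end{proof}

\subsection{Maintaining the Leverage Scores}

With Proposition~\ref{prop:flow}, amplitude estimation \cite{BHMT} gives $R_j$ with
relative error $\xi$ in time $\Ot(1/\xi)$. Using $\xi\approx m^{-1/2}$ at every call would
still cost $\Ot(m^2)$ in total, so we estimate differences instead. We use quantum mean
estimation \cite{Ham,KO}. Given a circuit that samples a random variable $X$, it returns
$\Ex X$ with error at most $\sqrt{\Ex X^2}/S$. It uses $\Ot(S)$ runs of the circuit and
its inverse, and needs no prior bound on $\Ex X^2$.

\begin{theorem}\label{thm:track}
Let $d^0,\dots,d^{K'}$, with $K'\le q^{16}\sqrt m$, be the weights of connected graphs with
$m+1$ nodes and $\Ot(m)$ edges, revealed one at a time. Suppose that each change is a move
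or an insertion. Then the leverage oracle can be implemented for all of them in total time
$\Ot(m^{3/2})$, with probability at least $0.99$.
\end{theorem}
\begin{proof}
Put $\xi=q^{-23}$. For each $d^k$ we build and keep the tables of
Proposition~\ref{prop:flow}. We also compute rough estimates of all $\log R_j^k$, with error
$q^{-2}$. This costs $\Ot(m)$ per step. For $k=0$ we estimate every $R_j$ with relative
error $\xi/\sqrt m$.

Consider step $k\ge1$. Let $S=2^{p(k)}$, and call $\{k-S,\dots,k\}$ its window. An edge $j$
is \emph{slow} if it is present throughout the window, and if both $\log d_j$ and the rough
estimate of $\log R_j$ stay within $1/q$ of their values at step $k$. All other edges are
\emph{fast}. For a slow edge, $\log R_j$ and $\log\sigma_j$ stay within $2/q$ and $3/q$ of
their values at step $k$.

\emph{Fast edges.} We estimate $R_j^k$ afresh, with relative error $\xi/S$. We claim that
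\begin{equation}\label{eq:fast}
\sum_{j\text{ fast}}\sigma_j^k\le9q^2S^2 .
\end{equation}
In each step, the changes on the edges already present satisfy
\begin{equation}\label{eq:step}
\|\Delta\log d\|_\sigma^2+\|\Delta\log R\|_\sigma^2\le1,
\end{equation}
and each entry changes by at most $q^{-4}$. For a move this follows from
Lemma~\ref{lem:lev}. An insertion changes each $\log R_j$ by at most $2\eta$, by
Lemma~\ref{lem:lev}(a).

Suppose that, at some time in the window when $j$ is present, $\log d_j$ or $\log R_j$
differs from its final value by at least $1/(2q)$. From the last such time on, $\sigma_j$
is within a factor $2$ of $\sigma_j^k$. By Cauchy--Schwarz, $j$ contributes at least
$\sigma_j^k/(8q^2S)$ to the sum of \eqref{eq:step} over the window. That sum is at most
$S$, so these edges have total score at most $8q^2S^2$. Any other fast edge was inserted
during the window, and its score has at most doubled since. Such edges have total score at
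most $2S\eta\le1$. This proves \eqref{eq:fast}. So the relative errors on the fast edges
have norm at most $3q\xi$ in $\|\cdot\|_{\sigma^k}$, and at most $\xi$ in
$\|\cdot\|_\infty$.

\emph{Slow edges.} We add an estimate of $R_j^k-R_j^{k-S}$ to the estimate from step $k-S$.
For a move from $d^i$ to $d^{i+1}=d^ie^{\nu^i}$, the resolvent identity gives
\begin{equation}\label{eq:res}
R_j^{i+1}-R_j^i=-\sum_l2\sinh(\nu_l^i/2)\,F_{jl}^iF_{jl}^{i+1}.
\end{equation}
For an insertion we put $\nu^i=0$. The changes ignored in this way amount to at most
$4S\eta R_j^k$.

Let $Z$ be the largest $Z_j^i$ in the window, so that $Z^2=\Ot(R_j^k)$. One more flag qubit
gives states $\psi^i$ with unflagged part $F_j^i/Z$. Define a random variable $X$ as
follows. Choose one of the $S$ steps $i$ uniformly, and prepare
$(|0\rangle\psi^i+|1\rangle\psi^{i+1})/\sqrt2$. Measure the first qubit in the basis
$|\pm\rangle$, and measure the flags and the edge $l$. If a flag is raised, let $X=0$.
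Otherwise let $X=\mp2SZ^2\sinh(\nu_l^i/2)$. Given $i$, the unflagged outcome $(\pm,l)$ has
probability $(F_{jl}^i\pm F_{jl}^{i+1})^2/(4Z^2)$. Hence $\Ex X$ is the sum of
\eqref{eq:res} over the moves in the window, and
\[
\Ex X^2\le\Ot(1)\,S\,(R_j^k)^2\,V_j,\qquad
V_j=\sum_i\sum_l(M_{jl}^i+M_{jl}^{i+1})(\nu_l^i)^2 .
\]
Mean estimation with $\Ot(S/\xi)$ runs therefore has error at most
$\xi R_j^k\sqrt{V_j/S}$. Since $M$ is stochastic, $V_j\le S$. By Lemma~\ref{lem:lev}(b),
\[
\sum_{j\text{ slow}}\sigma_j^kV_j
\le2\sum_i\big(\|\nu^i\|_{\sigma^i}^2+\|\nu^i\|_{\sigma^{i+1}}^2\big)\le S .
\]
Including the ignored insertions, the new relative errors on the slow edges have norm at
most $2\xi$ in both norms.

\emph{Accumulated error and cost.} Let $\mathrm{err}_k$ be the larger of the two norms of
the vector of relative errors at step $k$. Slow edges inherit their old errors, with
slightly changed resistances and scores. So
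\[
\mathrm{err}_k\le e^{4/q}\,\mathrm{err}_{k-S}+5q\xi,\qquad \mathrm{err}_0\le\xi .
\]
The map $k\mapsto k-2^{p(k)}$ reaches $0$ in at most $1+\log_2K'\le q$ steps. Hence
$\mathrm{err}_k=O(q^2\xi)\le q^{-20}/2$. Multiplying the estimates of $R_j^k$ by $d_j^k$
gives the required output. Step $k$ costs $\Ot(m2^{p(k)})$, and
$\sum_k2^{p(k)}=O(K'\log K')$. A union bound covers all failures.
\end{proof}

\subsection{Total Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:main} with $\epsilon=1/2$, and stop it if it exceeds the bounds of
Theorem~\ref{thm:count}. The costs are as follows.
\begin{itemize}
\item The searches take $\Ot(\sqrt{mn})$ queries and time.
\item There are $\Ot(\sqrt m)$ NES solves and sketches, each taking time $\Ot(m)$.
\item By Lemmas~\ref{lem:path}(c) and~\ref{lem:inv}, Theorem~\ref{thm:track} applies. So
the leverage oracle takes time $\Ot(m^{3/2})$ in total.
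\end{itemize}
With probability at least $2/3$ the run is not stopped and no subroutine fails. By
Lemma~\ref{lem:gap}, restricting (P) to the columns in $W$ then raises its optimal value by
at most $1/2$. Both optimal values are integers, because $A$ is totally unimodular. So they
are equal. The restricted problem is a minimum cost flow problem with $m+1$ nodes and
$\Ot(m)$ arcs. We solve it exactly and classically in time $\Ot(m^{3/2})$ \cite{BLL}.

For the dual solution, note that $\lfloor y+\theta\one\rfloor$ is feasible for every
$\theta\in[0,1)$, and that its mean over $\theta$ is $y$. The best $\theta$ therefore gives
an integer objective value within $1/2$ of the optimum, which is optimal. We find it by
sorting the fractional parts of $y$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Add $C+1$ to all costs, which does not change the optimal plans. Take $m=2N$ and one column
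$e_i-e_{i'}$ for each source $i$ and sink $i'$. Let $b$ list the supplies and the negated
demands. Add the $2m$ columns of Definition~\ref{def:lop}, with $U=2NC+2$. The entries of
$b$ sum to zero, so these columns only carry flow between two nodes by way of the ground
node, at cost $U$ per unit. An optimal flow splits into paths from sources to sinks, and the
direct arc costs at most $2C+1<U$. So no optimal flow uses the added columns.
Theorem~\ref{thm:main} now applies with $n=N^2+4N$.

Assignment is the case of unit supplies and demands. For maximum matching, give cost $1$ to
edges and cost $2$ to non-edges. Deciding whether a bipartite graph has a perfect matching
needs $\Omega(N^{3/2})$ quantum queries \cite{BDFLS,Zhang}. For the classical bound, delete
from the complete bipartite graph all edges between $\lceil N/2\rceil$ left nodes and
$\lfloor N/2\rfloor+1$ right nodes. The result has no perfect matching, but restoring any
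one deleted edge creates one. So $\Omega(N^2)$ randomized queries are needed.
\end{proof}

\section{Conclusion}\label{sec:con}

We gave a QIPM whose total running time for dense transportation problems is optimal up to
polylogarithmic factors. It rests on two steps.
\begin{itemize}
\item Random weights in the barrier leave only $\Ot(m)$ columns relevant along the whole
central path, and allow all of them to be found with $\Ot(\sqrt{mn})$ queries.
\item For networks, a preconditioned block-encoding with polylogarithmic normalization lets
us track the leverage scores accurately in $\Ot(m)$ amortized time per iteration.
\end{itemize}
Table~\ref{tab:compare} compares the result with earlier bounds.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|c|}
\hline
Algorithm & Problem & Queries & Total time\\ \hline
Classical IPM \cite{BLL} & transportation & $\Theta(N^2)$ & $\Ot(N^2)$\\
Ambainis and \v Spalek \cite{AS} & matching & $O(N^2)$ & $\Ot(N^2)$\\
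Lin and Lin \cite{LL} & matching & $O(N^{7/4})$ & query bound only\\
Blikstad et al.~\cite{BBEMN} & matching & $\Ot(N^{3/2})$ & query bound only\\
Algorithm~\ref{alg:main} & transportation & $\Ot(N^{3/2})$ & $\Ot(N^{3/2})$\\ \hline
Quantum lower bound \cite{BDFLS,Zhang} & matching & $\Omega(N^{3/2})$ & $\Omega(N^{3/2})$\\
\hline
\end{tabular}
\caption{Complexity of $N\times N$ problems with polynomially bounded integer data, given a
matrix oracle. Quantum running times assume QRAM.}\label{tab:compare}
\end{table}

The result has limits. It is asymptotic, the powers of the logarithm are large, and we report
no experiments. Like every sublinear bound, it presupposes an oracle for the input. If the
costs come from a short formula in $\Ot(N)$ stored numbers, as for distances between points,
the oracle can be set up within our time bound. An explicit table of $N^2$ costs would first
have to be loaded. Arc capacities are not covered. Finally, for networks with $n\ll m^2$ arcs
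the term $m^{3/2}$ dominates, and we leave open whether time $\Ot(\sqrt{mn})$ is possible at
every density.

\begin{thebibliography}{99}\small
\bibitem{AS} A. Ambainis and R. \v Spalek. Quantum algorithms for matching and network flows. STACS, 2006.
\bibitem{AdW} S. Apers and R. de Wolf. Quantum speedup for graph sparsification, cut approximation and Laplacian solving. \emph{SIAM J. Comput.} 51, 2022.
\bibitem{AG} S. Apers and S. Gribling. Quantum speedups for linear programming via interior point methods. arXiv:2311.03215.
\bibitem{AP} S. Apers and S. Piddock. Elfs, trees and quantum walks. arXiv:2211.16379.
\bibitem{ANTZ} B. Augustino, G. Nannicini, T. Terlaky, and L. F. Zuluaga. Quantum interior point methods for semidefinite optimization. \emph{Quantum} 7, 2023.
\bibitem{BDFLS} A. Berzina, A. Dubrovsky, R. Freivalds, L. Lace, and O. Scegulnaja. Quantum query complexity for some graph problems. SOFSEM, 2004.
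\bibitem{Bin} L. Binkowski. Practical lower bounds for hybrid quantum interior point methods in linear programming. arXiv:2604.24362.
\bibitem{BBEMN} J. Blikstad, J. van den Brand, Y. Efron, S. Mukhopadhyay, and D. Nanongkai. Nearly optimal communication and query complexity of bipartite matching. FOCS, 2022.
\bibitem{BLL} J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, and D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. STOC, 2021.
\bibitem{BHMT} G. Brassard, P. H\o yer, M. Mosca, and A. Tapp. Quantum amplitude amplification and estimation. \emph{Contemp. Math.} 305, 2002.
\bibitem{CLS} M. B. Cohen, Y. T. Lee, and Z. Song. Solving linear programs in the current matrix multiplication time. STOC, 2019.
\bibitem{DP} M. Deiml and D. Peterseim. Quantum realization of the finite element method. arXiv:2403.19512.
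\bibitem{DKPRS} D. Durfee, R. Kyng, J. Peebles, A. B. Rao, and S. Sachdeva. Sampling random spanning trees faster than matrix multiplication. STOC, 2017.
\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low, and N. Wiebe. Quantum singular value transformation and beyond. STOC, 2019.
\bibitem{Ham} Y. Hamoudi. Quantum sub-Gaussian mean estimator. ESA, 2021.
\bibitem{KP} I. Kerenidis and A. Prakash. A quantum interior point method for LPs and SDPs. \emph{ACM Trans. Quantum Comput.} 1, 2020.
\bibitem{KO} R. Kothari and R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. SODA, 2023.
\bibitem{LS} Y. T. Lee and A. Sidford. Solving linear programs with $\sqrt{\mathrm{rank}}$ linear system solves. arXiv:1910.08033.
\bibitem{LSW} Y. T. Lee, A. Sidford, and S. C.-W. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. FOCS, 2015.
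\bibitem{LV} Y. T. Lee and S. S. Vempala. Tutorial on the robust interior point method. arXiv:2108.04734.
\bibitem{LL} C. Y.-Y. Lin and H.-H. Lin. Upper bounds on quantum query complexity inspired by the Elitzur--Vaidman bomb tester. \emph{Theory Comput.} 12, 2016.
\bibitem{MPX} G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. SPAA, 2013.
\bibitem{MWACT} M. Mohammadisiahroudi, Z. Wu, B. Augustino, A. Carr, and T. Terlaky. Improvements to quantum interior point method for linear optimization. arXiv:2310.07574.
\bibitem{PS} R. Peng and D. A. Spielman. An efficient parallel solver for SDD linear systems. STOC, 2014.
\bibitem{SW} T. Saranurak and D. Wang. Expander decomposition and pruning: faster, stronger, and simpler. SODA, 2019.
\bibitem{SS} D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. \emph{SIAM J. Comput.} 40, 2011.
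\bibitem{ST} D. A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. \emph{SIAM J. Matrix Anal. Appl.} 35, 2014.
\bibitem{Wang} G. Wang. Efficient quantum algorithms for analyzing large sparse electrical networks. arXiv:1311.1851.
\bibitem{Zhang} S. Zhang. On the power of Ambainis lower bounds. \emph{Theoret. Comput. Sci.} 339, 2005.
\end{thebibliography}

\end{document}
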